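\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Optimal Thresholds and Battery Sizing for Content Push via Energy Harvesting Small Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-cell base station that runs on harvested energy can push popular contents ahead of demand or unicast them on request. Gong, Zhou, Zhou and Niu found the infinite-battery blocking probabilities of two constant-threshold policies for this system. Within their model, we determine the minimum over all causal policies. For any number $N$ of contents, any popularity distribution and i.i.d.\ energy arrivals, the infinite-battery minimum is given by a scalar recursion and is attained with one energy price and a monotone sequence of thresholds. It is strictly below each earlier formula whose threshold lies strictly between $0$ and $N$. We then let $N$ grow, assuming Zipf popularity with skew in $(0,1)$, arrivals with an exponential moment, and an arrival rate too low to eliminate blocking. For battery capacities $K_0\log N\le B=o(N/\log N)$, with $K_0$ a constant, we find the exact asymptotic loss due to the finite battery. Its order is $1/(N+B^2)$. Under the same assumptions, a capacity of order $\log N$ is necessary and sufficient for a loss of $O(1/N)$.
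\end{abstract}

\section{Introduction}
Energy harvesting lets a small-cell base station (SBS) operate without the power grid, but the energy seldom arrives when the traffic does. A request that the SBS cannot serve is blocked and passed to the macro cell. Content push eases this mismatch, because spare energy can be spent on broadcasting a popular content that users store for later. This is the idea of the GreenDelivery framework \cite{green}.

The closest work is that of Gong, Zhou, Zhou and Niu \cite{gong}. Their Theorems~1 and~2 give the infinite-battery blocking probabilities of the push-only (POTB) and energy-efficient (EETB) threshold-based policies. They also search over constant thresholds (GOTB). The optimal policy is only computed numerically, in a discretized model, and their simulations show a gap between it and these policies. State-dependent thresholds were observed numerically in \cite{icc15}, and the cost of fetching contents was added in \cite{icc16}. For a different model, with one user and no battery, Somuyiwa, Gy\"orgy and G\"und\"uz \cite{som} proved that optimal proactive caching compares the channel cost with state-dependent thresholds.

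Battery size has been studied mainly for systems without push. Ozel and Ulukus \cite{ozel} showed that, on the Gaussian channel, an infinite battery is as good as an average power constraint. Srivastava and Koksal \cite{sri} approach the infinite-battery value of a concave utility within $O((\log B)^2/B^2)$. Inverse-square laws in the buffer size go back to Berry and Gallager \cite{berry}, and drift control on a bounded interval was solved by Ata, Harrison and Shepp \cite{ata}. It is remarked in \cite{gong} that push moves energy forward in time. To our knowledge, neither the size of this effect nor the minimum blocking probability has been determined.

This paper addresses both questions in the model of \cite{gong}, where a push always carries the most popular content not yet pushed. We obtain three results.
\begin{itemize}
\item For every $N$ and every popularity distribution, we find the minimum infinite-battery blocking probability and an optimal policy with monotone thresholds. The policies of \cite{gong} with a threshold in $\{1,\dots,N-1\}$ are strictly suboptimal (Theorem~\ref{t1}).
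\item For Zipf skew in $(0,1)$ and an arrival rate below an explicit critical value, we express this minimum in closed form up to $O(N^{-2})$. The best constant-threshold policy of \cite{gong} stays a positive constant above it as $N\to\infty$ (Theorem~\ref{t2}).
\item If the arrivals also have an exponential moment, we find the loss due to a battery of capacity $K_0\log N\le B=o(N/\log N)$, including its leading constant. The loss has order $1/(N+B^2)$, so the users' caches act as a battery of order $\sqrt N$. The order $\log N$ in the hypothesis cannot be reduced (Theorem~\ref{t3}).
\end{itemize}
The proofs borrow several standard ideas: Lagrangian relaxation \cite{altman}, saving energy before using it \cite{ozel}, reduction to a one-dimensional workload \cite{hvm}, first-order Bellman equations for drift control \cite{ata}, and exponential drift bounds \cite{hajek}.

Section~\ref{s2} recalls the model. Sections~\ref{s3} and~\ref{s4} treat infinite and finite batteries, Section~\ref{s5} works out an example, and Section~\ref{s6} concludes. All proofs are in the appendices.

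\section{System Model and Problem Formulation}\label{s2}
We use the model of \cite{gong} with continuous energy, as in its two theorems. The energy of one push is the unit.

\subsection{Content Request and Channel Model}
There are $N$ contents with popularities $f_1\ge\dots\ge f_N>0$, summing to one. In slot $k$ the users hold the $C_k$ most popular contents. A request occurs with probability $p_u\in(0,1]$. Put
\[
m_C=p_u\sum_{i>C}f_i,\qquad m_N=m_{N+1}=0 .
\]
Given $C_k=C$, the slot is of one of three types. With probability $1-m_C$ it is \emph{idle}, meaning that no transmission is needed. With probability $m_C-m_{C+1}$ it has a \emph{head} request, for rank $C+1$. With probability $m_{C+1}$ it has a \emph{tail} request, for a larger rank.

The user is uniformly located in a disk, and the pathloss exponent is $\alpha>0$. The energy $Q$ of a unicast is then the $\alpha$-th power of the normalized distance, so
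\[
\Pr(Q\le q)=q^{2/\alpha}\quad(0\le q\le1),\qquad \bar Q:=\E Q=\frac2{\alpha+2}.
\]
We write $\phi(\lambda)=\E\min\{1,\lambda Q\}$. It equals $\lambda\bar Q$ for $\lambda\le1$ and $1-(1-\bar Q)\lambda^{-2/\alpha}$ for $\lambda\ge1$.

\subsection{Action, Energy and Content Update Model}
After seeing the request, the SBS sleeps, unicasts the requested content, or pushes the content of rank $C_k+1$ (if $C_k<N$). Let $S_k$ and $P_k$ indicate a unicast and a push. The energy used, $U_k=P_k+S_kQ_k$, may not exceed the battery level $E_k$. The state evolves as
\begin{equation}
E_{k+1}=\min\{B,E_k-U_k+A_k\},\qquad C_{k+1}=C_k+P_k-D_k .
\end{equation}
The arrivals $A_k\ge0$ are i.i.d.\ with mean $\bar A\in(0,\infty)$. The departure indicator $D_k$ is Bernoulli with mean $q_{C_k}$, where $q_C=p_cC/N$ and $p_c\in(0,1]$. Given $C_k$, the slot type, $Q_k$, $A_k$ and $D_k$ are independent of each other and of the past. The last two are revealed after the action.

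\subsection{Problem Formulation}
A tail request is blocked unless it is unicast. A head request is blocked only if the SBS sleeps. Let $\ell_k$ indicate blocking. For a fixed finite initial state, define
\[
p^*(N,B)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{k<n}\E\ell_k ,
\]
where the infimum is over all causal policies, which may be randomized and depend on the history.

A constant-threshold policy of \cite{gong} pushes whenever $C_k<C$. Otherwise it unicasts to the nearest fraction $\omega\in[0,1]$ of the cell. With $\pi_C=p_cC/(N+p_c)$, the blocking formulas and energy conditions of \cite{gong} read
\begin{equation}\label{old}
p_{C,\omega}=m_C[1-(1-\pi_C)\omega],\qquad \pi_C+(1-\pi_C)m_C\bar Q\,\omega^{1/\bar Q}\le\bar A .
\end{equation}
POTB and EETB are particular feasible pairs $(C,\omega)$. GOTB attains the minimum over feasible pairs, which we denote by $p_{\rm thr}(N)$.

\section{Optimal Policy with Infinite Battery Capacity}\label{s3}
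\subsection{Price-Threshold Policy}
We first remove the battery and charge a price $\lambda\ge0$ per unit of energy. Put $y=\min\{1,\lambda Q\}$ and
\begin{align*}
H_C(z)&=(1-m_C)\min\{0,-z\}+(m_C-m_{C+1})\E\min\{y,-z\}+m_{C+1}\E\min\{y,1-z\},\\
\Gamma_C(d,d')&=q_Cd+H_C\big(q_Cd+(1-q_C)d'-\lambda\big).
\end{align*}
The Bellman equation of the priced problem is
\begin{equation}\label{bell}
\Gamma_C(\Delta_{C-1},\Delta_C)=g\quad(0\le C<N),\qquad q_N\Delta_{N-1}=g .
\end{equation}
The value of $\Delta_{-1}$ is irrelevant because $q_0=0$. The net worth of a push in state $C$ is
\[
z_C=q_C\Delta_{C-1}+(1-q_C)\Delta_C-\lambda .
\]

\begin{lemma}\label{l1}
Equation \eqref{bell} has a solution, and all solutions share the same value $g=g(\lambda)$. This value is the largest $g$ for which the recursion
\begin{equation}\label{rec}
\hat\Delta_C=\max\{d:\Gamma_C(\hat\Delta_{C-1},d)\ge g\},\qquad C=0,\dots,N-1,
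\end{equation}
meets no empty set and ends with $q_N\hat\Delta_{N-1}\ge g$. Every smaller $g$ also passes this test. Moreover, every solution satisfies
\begin{equation}\label{mono}
m_1\ge z_0\ge z_1\ge\dots\ge z_{N-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{a1}.\end{IEEEproof}

Thus $g(\lambda)$ can be found by bisection, with $N$ scalar inversions per step. A \emph{price-threshold (PT) rule} pushes in state $C<N$ when
\[
z_C>0\ \text{ (idle slot)},\qquad z_C>-y\ \text{ (head request)},\qquad z_C>1-y\ \text{ (tail request)}.
\]
If it does not push, it unicasts when there is a request with $\lambda Q<1$, and sleeps otherwise. Ties may be broken at random. By \eqref{mono}, the rule is a threshold in $C$ for each request. A \emph{PT policy} follows a PT rule, except that whenever $E_k<1$ it sleeps until the battery reaches a fixed level.

\begin{theorem}\label{t1}
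In the model of Section~\ref{s2}, the following hold for every $N$.

(a) The minimum blocking probability with infinite battery is
\begin{equation}\label{opt}
p^*(N,\infty)=\max_{\lambda\ge0}\,[g(\lambda)-\lambda\bar A].
\end{equation}
It is zero if and only if $\bar A\ge g(\lambda_0)/\lambda_0$, where $\lambda_0=1-m_1$.

(b) Some PT policy attains \eqref{opt}. With capacity $B\to\infty$ and $N$ fixed, its blocking probability exceeds \eqref{opt} by $o(1)$, and by $O(1/B)$ if $\E A_k^2<\infty$.

(c) For every feasible pair in \eqref{old} with $1\le C<N$, we have $p^*(N,\infty)<p_{C,\omega}$.
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{a2}.\end{IEEEproof}

The reason for (c) is that a constant-threshold policy pushes even when this blocks a very cheap request. By \eqref{mono}, a push is never worth that much.

\subsection{Closed Form for Large Libraries}
From now on we let $N\to\infty$, with $p_u,p_c,\alpha$ and the law of $A_k$ fixed, under the assumption
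\begin{equation}\label{ass}
f_i\propto i^{-v}\ \text{ with fixed }0<v<1,\qquad \bar A<A_0:=\min_{0\le x\le1}[p_cx+\bar Q\,m(x)],
\end{equation}
where $m(x)=p_u(1-x^{1-v})$. Here $A_0$ is the least energy rate at which, in the limit, a fraction $x$ of the library can be kept pushed and all other requests unicast. Define
\[
L(x,\mu)=m(x)\phi(\mu)+\mu(p_cx-\bar A).
\]

\begin{lemma}\label{l2}
Under \eqref{ass}, $L$ has exactly one critical point $(x_*,\lambda_*)$ in $(0,1)\times(1,\infty)$. At this point, $q_*:=p_cx_*<\bar A$, and the numbers $a=L_{xx}$, $b=L_{x\mu}$ and $c=-L_{\mu\mu}$ are positive.
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{a3}.\end{IEEEproof}

\begin{theorem}\label{t2}
Under \eqref{ass},
\begin{equation}\label{closed}
p^*(N,\infty)=\min_{C:\,q_C\le\bar A}m_{C+1}\left[1-\left(\frac{\bar A-q_C}{\bar Q\,m_{C+1}}\right)^{2/(\alpha+2)}\right]+O(N^{-2}).
\end{equation}
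Furthermore, $p^*(N,\infty)\to L(x_*,\lambda_*)<\liminf_N p_{\rm thr}(N)$.
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{a4}.\end{IEEEproof}

\section{Analysis with Finite Battery Capacity}\label{s4}
A push moves one unit from $E_k$ to $C_k$ and leaves $W_k=E_k+C_k$ unchanged. The SBS can therefore use idle slots to divide $W_k$ between the battery and the caches. At the operating point, the variance of an increment of $W_k$ is
\[
\sigma^2=\operatorname{Var}A_k+q_*(1-q_*)+\frac{m(x_*)}{\alpha+1}\lambda_*^{-2-2/\alpha}-(\bar A-q_*)^2>0 .
\]
The last two terms form the variance of the unicast energy. Put
\[
\tilde c=c+\frac{b^2}{a},\qquad \theta=\frac{\sqrt{b^2+ac}-b}{c}.
\]
For a scaled capacity $\beta\ge0$, consider the equation
\begin{equation}\label{ode}
\frac{\sigma^2}2u'(w)=e+\frac{\tilde c}2u(w)^2-\frac a2\Big[\Big(\Big|w-\frac ba u(w)\Big|-\frac\beta2\Big)^+\Big]^2,\qquad u(0)=0 .
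\end{equation}

\begin{lemma}\label{l3}
There is exactly one $e>0$, denoted $\cE(\beta)$, for which the solution of \eqref{ode} exists and is nonnegative on $[0,\infty)$. This solution is odd on $\mathbb R$ and has $0\le u'\le\theta$. The function $\cE$ is continuous, $(1+\beta^2)\cE(\beta)$ lies between two positive constants, and
\[
\cE(0)=\frac{\sigma^2\theta}2,\qquad \lim_{\beta\to\infty}\beta^2\cE(\beta)=\frac{\pi^2\sigma^4}{2\tilde c}.
\]
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{a5}.\end{IEEEproof}

\begin{theorem}\label{t3}
Assume \eqref{ass} and $\E\exp(\rho A_k)<\infty$ for some $\rho>0$. There are constants $K_0,K_1>0$, depending only on the fixed parameters, with the following properties.

(a) If $N\to\infty$ and $K_0\log N\le B=o(N/\log N)$, then
\begin{equation}\label{law}
p^*(N,B)-p^*(N,\infty)=(1+o(1))\,\frac{\cE(B/\sqrt N)}{N}=\Theta\Big(\frac1{N+B^2}\Big).
\end{equation}

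(b) If $N$ is large and $B\le K_1\log N$, then $p^*(N,B)-p^*(N,\infty)\ge N^{-1/2}$.
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{a6}.\end{IEEEproof}

Within the range of (a), the loss is asymptotic to $\sigma^2\theta/(2N)$ when $B\ll\sqrt N$, and to $\pi^2\sigma^4/(2\tilde cB^2)$ when $B\gg\sqrt N$. Enlarging the battery from $K_0\log N$ to any $o(\sqrt N)$ therefore does not change even the leading constant. By Theorem~\ref{t2}, for large $N$ a battery of capacity $K_0\log N$ already suffices to beat POTB, EETB and GOTB with an infinite battery.

\section{Numerical Example}\label{s5}
The following values come from the formulas, not from simulation. Take $\alpha=2$, $v=1/2$, $p_u=1$ and $p_c=3/8$, so that $A_0=1/3$.

For $\bar A=5/32$ we get $(x_*,\lambda_*)=(1/4,2)$ and $(a,b,c)=(3/2,1/4,1/16)$, and $p^*(N,\infty)\to1/4$. If the energy arrives as a Poisson number of packets of size $1/5$, then $\sigma^2\approx0.133$. The two limiting forms of \eqref{law} are about $0.155/N$ and $0.84/B^2$.

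The gain over constant thresholds can be an arbitrarily large factor. As $\bar A\uparrow1/3$, the large-$N$ limit of \eqref{closed} tends to zero, as the choice $C/N\to4/9$ shows. On the other hand, inequality \eqref{gap} below, with $\mu=1$ and $r=\sqrt x$, gives for every $\bar A<1/3$
\[
\liminf_Np_{\rm thr}(N)\ge\min_{0\le r\le1}\Big[\frac38\Big(r-\frac23\Big)^2+\frac3{16}r^2(1-r)\Big]=\frac1{36}.
\]

\section{Conclusion}\label{s6}
In the push model of \cite{gong}, one energy price and monotone thresholds are optimal with an infinite battery. For large energy-limited Zipf libraries with skew in $(0,1)$ and light-tailed arrivals, the finite-battery loss has order $1/(N+B^2)$ in the range of Theorem~\ref{t3}(a). We have not determined the best constant in front of $\log N$, nor the sharp rate for fixed $N$, where we prove only $O(1/B)$. Pushing contents out of rank order is outside the model and remains to be studied.

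\appendices
\section{Proof of Lemma~\ref{l1}}\label{a1}
Throughout the appendices, a prime on a state variable denotes its value in the next slot.

Write $\Delta_C=h(C)-h(C+1)$, and measure the conditional mean of $\ell+\lambda U+h(C')$ from $h(C)+q_C\Delta_{C-1}$. Sleeping costs $0$ in an idle slot and $1$ otherwise. A unicast costs $\lambda Q$. A push costs $1-z_C$ on a tail request and $-z_C$ otherwise. Hence \eqref{bell} says that every decision rule satisfies
\begin{equation}\label{ineq}
\E[\ell+\lambda U+h(C')-h(C)\mid C]\ge g,
\end{equation}
with equality exactly when it acts almost surely as a PT rule.

Costs are bounded, and any state can be reached from any other in bounded mean time by always pushing or always sleeping. So the differences of the discounted value function stay bounded as the discount factor tends to one. A subsequential limit solves \eqref{bell}.

Call a \emph{regime} a randomized rule, depending only on $C$ and the request, together with an invariant law of $C$. Let $\mathcal R$ be the set of pairs $(\bar U,\bar\ell)$ of mean energy and mean blocking of regimes. Averaging \eqref{ineq} gives
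\begin{equation}\label{gmin}
g(\lambda)=\min_{\mathcal R}(\bar\ell+\lambda\bar U)\ge0 .
\end{equation}
The minimizers are the regimes that act almost surely as PT rules.

Since $H_C$ has slopes in $[-1,0]$, the function $\Gamma_C$ is nondecreasing in its first argument and nonincreasing in its second. The sets in \eqref{rec} are closed and bounded above. If $g$ passes the test, then $\hat\Delta$ yields \eqref{ineq}, so $g\le g(\lambda)$. If $g\le g(\lambda)$, induction gives $\hat\Delta_C\ge\Delta_C$, so $g$ passes.

We turn to \eqref{mono}. Put $H^0=\min\{0,-z\}$, $H^1=\E\min\{y,-z\}$ and $H^2=\E\min\{y,1-z\}$. Then $H^0\le H^1\le H^2$ and
\[
H_C(z)=H^0+m_C(H^1-H^0)+m_{C+1}(H^2-H^1).
\]
The sequence $m_0,\dots,m_{N+1}$ is convex. Hence $C\mapsto\Gamma_C(d,d)=q_Cd+H_C(d-\lambda)$ is convex on $\{0,\dots,N\}$ for every $d$.

Suppose that $\Delta_{C-1}<d<\Delta_C$ for some $1\le C<N$. Let $r$ be the push probability of a rule that attains $\Gamma_C(d,d)$. Using this rule at $(\Delta_{C-1},\Delta_C)$ gives
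\[
g\le\Gamma_C(d,d)-q_C(1-r)(d-\Delta_{C-1})-(1-q_C)r(\Delta_C-d)<\Gamma_C(d,d).
\]
Let $i\ge0$ be the first index with $\Delta_i<d$, and let $j-1$ be the last index with $\Delta_{j-1}>d$. Then $i<C<j$. Monotonicity of $\Gamma$ gives $\Gamma_i(d,d)\le g$, and also $\Gamma_j(d,d)\le g$ if $j<N$. If $j=N$, then $\Gamma_N(d,d)\le q_Nd\le g$. This contradicts convexity.

So $\Delta$ is nonincreasing. The same holds for $z$, because $z_0+\lambda=\Delta_0$ and $z_C+\lambda\in[\Delta_C,\Delta_{C-1}]$ for $C\ge1$. Finally, $0\le g=H_0(z_0)\le m_1-z_0$.

\section{Proof of Theorem~\ref{t1}}\label{a2}
\emph{Converse.} Every causal policy has $\sum_{k<n}\E U_k\le E_0+n\bar A$. Summing \eqref{ineq} shows that its blocking probability is at least $g(\lambda)-\lambda\bar A$, for all $\lambda\ge0$ and all $B$.

\emph{Choice of the rule.} Describe a regime by the products of state probabilities and action probabilities, viewed as bounded functions of the request. These form a convex weak-$*$ compact set, on which $\bar U$ and $\bar\ell$ are linear and continuous. So $\mathcal R$ is convex and compact. It contains a point with $\bar U=0<\bar A$. Lagrange duality and \eqref{gmin} give
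\[
p:=\min\{\bar\ell:(\bar U,\bar\ell)\in\mathcal R,\ \bar U\le\bar A\}=\max_{\lambda\ge0}[g(\lambda)-\lambda\bar A].
\]
Suppose $p>0$. A maximizing $\lambda$ is then positive, since $g(0)=0$. An optimal regime has $\bar\ell+\lambda\bar U\le g(\lambda)$, so it acts as a PT rule. Extend it as a PT rule to the states of probability zero.

At the price $\lambda_0\in(0,1]$ we have $\lambda_0Q<1$ and $1-y>m_1\ge z_C$ almost surely. A PT rule at this price never blocks, so its mean energy is $g(\lambda_0)/\lambda_0$. Thus $\bar A\ge g(\lambda_0)/\lambda_0$ implies $p=0$. The reverse implication follows from the dual formula. In all cases we have a PT rule with $\bar\ell=p$ and $\bar U\le\bar A$.

Under this rule, $C$ is a birth--death chain with one recurrent class. Otherwise there would be states $i<j<N$ such that the rule never pushes at $i$ and always pushes at $j$. Head requests at $i$ force $z_i<0$. Idle slots at $j$ have positive probability and force $z_j\ge0$. This contradicts \eqref{mono}. The Poisson equations
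\[
\E[U+\chi(C')-\chi(C)\mid C]=\bar U,\qquad \E[\ell+\psi(C')-\psi(C)\mid C]=p
\]
therefore have solutions. Normalize $0\le\chi\le\bar\chi$.

\emph{Achievability.} Whenever $E<1$, let the policy \emph{recharge} by sleeping until $E\ge\bar\chi+2$. The mean length of a recharge is bounded independently of $B$. Fix a finite $M$ with $\bar\chi+2\le M\le B$, and put
\[
Z=E-\chi(C),\qquad \Phi(Z)=\big[(M-\bar\chi-Z)^+\big]^2\le M^2 .
\]
Overflow does not affect $\Phi$, which vanishes when $E\ge B$. Outside recharges, the increment $\delta$ of $Z$ before overflow has mean $\bar A-\bar U\ge0$, and $|\delta|\le A+1+\bar\chi$. Also $\Phi'$ is $2$-Lipschitz with values in $[-2M,0]$. So the mean increment of $\Phi$ is at most
\[
\varepsilon(M)=\E\min\{(A+1+\bar\chi)^2,\ 2M(A+1+\bar\chi)\}.
\]
This is $o(M)$ by dominated convergence, and $O(1)$ if $\E A^2<\infty$.

A completed recharge takes $Z$ from below $1$ to at least $2$, so it lowers $\Phi$ by at least $2(M-\bar\chi)-3$. Since $\Phi$ is bounded, the long-run mean number of recharges per slot is $O(\varepsilon(M)/M)$. The same bound holds for the fraction of slots spent recharging. Summing the equation for $\psi$ bounds the blocking probability by $p+O(\varepsilon(M)/M)$. Take $M=B$, or let $M\to\infty$ if $B=\infty$. This proves (a) and (b).

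\emph{Strictness.} For $1\le C<N$, the pair $(C,\omega)$ defines a regime on $\{C-1,C\}$ with mass $\pi_C$ at $C-1$. It has $\bar U\le\bar A$ and $\bar\ell=p_{C,\omega}>0$, which settles the case $p=0$. In state $C-1$ it pushes on tail requests with $y<1-m_1$. This event has positive probability, and by \eqref{mono} no PT rule pushes on it. At a maximizing $\lambda$ we get $\bar\ell+\lambda\bar U>g(\lambda)$, hence $\bar\ell>p$.

\section{Proof of Lemma~\ref{l2}}\label{a3}
For $\mu>0$, $L$ is strictly convex in $x$. So the concave function $\mu\mapsto\min_xL(x,\mu)$ is differentiable, with derivative $L_\mu$ at the minimizer. Its derivative at $1$ is $A_0-\bar A>0$, and it is at most $1-\mu\bar A$. It therefore has a maximizer $\lambda_*>1$. Let $x_*$ be the corresponding minimizer.

We have $L_\mu(x_*,\lambda_*)=0$. Since $L_\mu(1,\lambda_*)=p_c-\bar A\ge A_0-\bar A>0$, it follows that $x_*<1$. Since $m'(0+)=-\infty$, also $x_*>0$. So the point is critical, and $\bar A-q_*=m(x_*)\phi'(\lambda_*)>0$. Strict convexity in $x$ and strict concavity in $\mu>1$ give uniqueness. Finally, $a=m''\phi>0$ and $c=-m\phi''>0$, and $L_x=0$ gives $b=p_c(1-\lambda_*\phi'/\phi)>0$.

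\section{Proof of Theorem~\ref{t2}}\label{a4}
From here on, $K$ and $\eta$ denote positive constants that do not depend on $N$ or $B$, and $N$ is large. For $0\le x\le1$, define
\[
\hat m_N(x)=\frac{p_u}{\sum_{i\le N}i^{-v}}\sum_{j\ge0}\big[(Nx+2+j)^{-v}-(N+1+j)^{-v}\big].
\]
This function is convex and uniformly bounded. It satisfies $\hat m_N(C/N)\le m_{C+1}$, with equality for $C<N$. Comparing sums with integrals shows that $\hat m_N\to m$ in $C^2$ on compact subsets of $(0,1]$.

Let $L_N$ be $L$ with $m$ replaced by $\hat m_N$. The Hessian of $L$ at $(x_*,\lambda_*)$ has determinant $-ac-b^2\ne0$. So $L_N$ has a critical point $(x_N,\lambda_N)\to(x_*,\lambda_*)$. Put $p_N=L_N(x_N,\lambda_N)$. Convexity, together with strong convexity near $x_*$, gives
\begin{equation}\label{grow}
L_N(x,\lambda_N)\ge p_N+\eta(x-x_N)^2\qquad(0\le x\le1).
\end{equation}
Near $x_N$ we have $\partial_\mu L_N(x,\lambda_N)=O(|x-x_N|)$. Also $L_N$ is concave in $\mu$, and strongly so near $\lambda_*$. Hence, for $x$ near $x_N$,
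\begin{equation}\label{sup}
\sup_{\mu\ge0}L_N(x,\mu)\le p_N+K(x-x_N)^2 .
\end{equation}
We claim that
\begin{equation}\label{pn}
p_N\le p^*(N,\infty)\le p_N+O(N^{-2}).
\end{equation}
In every regime the push rate is $\E q_C$. Therefore $\bar\ell+\lambda_N(\bar U-\bar A)\ge\E L_N(C/N,\lambda_N)\ge p_N$, which gives the lower bound.

For the upper bound, use the rule that pushes on every head request, pushes in an idle slot exactly when $C<Nx_N$, and unicasts a tail request exactly when $\mu Q<1$. Its invariant law $\nu$ does not depend on $\mu$. For $C+1<Nx_N$, using $m_{C+2}\le1-q_C$,
\[
\frac{\nu_{C+1}}{\nu_C}=\frac{1-q_C}{m_{C+2}}\cdot\frac{1-m_{C+1}}{q_{C+1}}\ge\frac N{C+1}\sum_{i\le C+1}f_i\ge x_*^{-v}-o(1)>1 .
\]
For $C\ge Nx_N$ the ratio is $O(1/N)$. Thus $\E_\nu(C-Nx_N)^2=O(1)$. With $\bar x=\E_\nu C/N$, we get $\bar x=x_N+O(1/N)$. Taylor's formula near $x_*$ and boundedness elsewhere give $\E_\nu m_{C+1}=\hat m_N(\bar x)+O(N^{-2})$. By \eqref{gmin} and $\phi\le1$,
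\[
g(\mu)-\mu\bar A\le L_N(\bar x,\mu)+O(N^{-2})\quad\text{uniformly in }\mu\ge0 .
\]
Now \eqref{opt} and \eqref{sup} prove \eqref{pn}.

If $q_C\le\bar A$, then $C<N$, and $\bar A-q_C<\bar Qm_{C+1}$ by \eqref{ass}. Maximizing over $\mu$ with the formula for $\phi$ shows that the expression minimized in \eqref{closed} equals $\sup_\mu L_N(C/N,\mu)$. By \eqref{grow} and \eqref{sup}, its minimum is $p_N+O(N^{-2})$. This proves \eqref{closed}.

Finally, $1-\omega+\mu\bar Q\omega^{1/\bar Q}\ge\phi(\mu)$ for all $\mu\ge0$. So every feasible pair in \eqref{old} has
\[
p_{C,\omega}\ge m_C\phi(\mu)+\mu(\pi_C-\bar A)+\pi_Cm_C(1-\phi(\mu)).
\]
The differences $m_C-m(C/N)$ and $\pi_C-p_cC/N$ tend to zero uniformly in $C$. Hence
\begin{equation}\label{gap}
\liminf_Np_{\rm thr}(N)\ge\min_{0\le x\le1}\big[L(x,\mu)+p_cx\,m(x)(1-\phi(\mu))\big].
\end{equation}
For $\mu=\lambda_*$, the first term exceeds $L(x_*,\lambda_*)$ except at $x_*$, where the second term is positive. So the minimum exceeds $L(x_*,\lambda_*)=\lim p_N$.

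\section{Proof of Lemma~\ref{l3}}\label{a5}
Put $s=\sigma^2/2$ and
\[
J(\xi,u)=\frac a2\xi^2-b\xi u-\frac c2u^2,\qquad G(w,u)=\min_{|\xi-w|\le\beta/2}J(\xi,u).
\]
Completing the square turns \eqref{ode} into $su'=e-G(w,u)$. The minimizer $X$ is the projection of $bu/a$ onto $[w-\beta/2,w+\beta/2]$. The function $G$ is $C^1$, with $G_u=-(bX+cu)$ and $G_w=aX-bu$. Solutions are odd by symmetry, and $X\ge0$ when $w,u\ge0$. Along a solution, $p=u'$ satisfies
\begin{equation}\label{pp}
sp'=(bX+cu)p-(aX-bu),\qquad X'\in\{1,bp/a\}\ \text{ a.e.}
\end{equation}
Call $e>0$ \emph{low} if $u$ takes a negative value at some $w>0$. The low values form an open set.

\emph{If $e$ is not low, then $p\ge0$.} Otherwise $p(w_1)<0$ at some $w_1>0$. At the last zero of $p$ before $w_1$ we have $p'\le0$, so $aX-bu\ge0$ there. While $p\le0$, the quantity $aX-bu$ is nondecreasing, so \eqref{pp} gives $p'\le0$. Thus $p\le p(w_1)$ after $w_1$, and $u$ becomes negative, a contradiction.

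\emph{If $e$ is low, then $p\le\theta$ up to the first positive zero $w_0$ of $u$.} Differentiating \eqref{pp} shows that $sp''-(bX+cu)p'$ is almost everywhere either $cp^2+2bp-a$ or $\tilde cp^2$. Both are positive for $p>\theta$, since $c\theta^2+2b\theta=a$. So $p$ increases strictly to the right of any point where $p'=0$ and $p>\theta$. As $p'(0)=0$ and $p(w_0)\le0$, the maximum of $p$ on $[0,w_0]$ is at most $\theta$. In particular, $e=sp(0)\le s\theta$.

\emph{Small values are low.} By comparison, $u(w)$ is at most
\[
u^+_e(w)=\sqrt{2e/\tilde c}\,\tan\big(\sqrt{2e\tilde c}\,w/\sigma^2\big)
\]
for $w\ge0$ up to the first pole. Suppose that this pole lies beyond $\beta/2+1$, and that $e$ and $u_e^+(\beta/2+1)$ are below a sufficiently small constant. If $e$ were not low, \eqref{ode} would give $p(\beta/2+1)<0$, which is impossible. Hence $\eta/(1+\beta^2)$ is low for a small $\eta$. For fixed $\epsilon\in(0,1)$ and large $\beta$, so is $(1-\epsilon)\pi^2\sigma^4/(2\tilde c\beta^2)$.

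\emph{Existence and bounds.} Let $\cE$ be the supremum of the low values. It is not low, so its solution is nondecreasing, and positive for $w>0$. On compact subintervals of its domain, it is the $C^1$ limit of solutions with low $e$. Hence $p\le\theta$, and the solution is global. Since $b\theta/a<1/2$, the last term of \eqref{ode} vanishes on $[0,\beta/2]$. So $u=u^+_{\cE}$ there, which forces $\beta^2\cE\le\pi^2\sigma^4/(2\tilde c)$. Together with the preceding steps, this gives the two-sided bound and the limit as $\beta\to\infty$.

\emph{Uniqueness and continuity.} Suppose $e_1<e_2$ both have global nonnegative solutions. Their difference $d=u_2-u_1$ is nonnegative by comparison. Since $-G_u\ge cu$, it satisfies $sd'\ge e_2-e_1+cd^2/2$ and blows up in finite time. This proves uniqueness. Continuity follows from uniqueness, the bounds on $\cE$ and $u'$, and the Arzel\`a--Ascoli theorem. For $\beta=0$, the function $u=\theta w$ is a solution with $e=s\theta$.

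We also record that $X(w)$ is odd and $0\le X'\le1$ when $e=\cE$.

\section{Proof of Theorem~\ref{t3}}\label{a6}
Let $\beta=B/\sqrt N$ and $\cE=\cE(\beta)$, and take $u,X,J,G,s$ from Appendix~\ref{a5}. In the range of (a),
\begin{equation}\label{range}
\beta=o(\sqrt N),\qquad \log^2N=o(N\cE).
\end{equation}
By \eqref{pn}, it suffices for (a) to show that $p^*(N,B)=p_N+(1+o(1))\cE/N$. Put $R=\beta/2+\log^2N$ and
\[
x=\frac CN,\qquad \xi=\frac{C-Nx_N}{\sqrt N},\qquad W=E+C,\qquad w=\frac{W-Nx_N-B/2}{\sqrt N}.
\]
The constraint $0\le E\le B$ becomes $|\xi-w|\le\beta/2$. Before overflow, the increment of $W$ is $\delta=A-D-SQ$.

\subsection{One-Slot Estimate}
Let $\tilde u$ be either $u$ or its truncation $\bar u(w)=u(\max\{-R,\min\{w,R\}\})$. Fix $t\in[1/2,3/2]$ and define
\[
F(W)=t\int_0^w\tilde u-\lambda_NW,\qquad \mu=-F'(W)=\lambda_N-\frac{t\tilde u(w)}{\sqrt N}.
\]
Condition on the past at the start of a slot, and let $\Lambda=N\big(\E[\ell+F(W+\delta)-F(W)]-p_N\big)$. Taylor's formula gives
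\begin{equation}\label{taylor}
\Lambda=N\big(L_N(x,\mu)-p_N\big)+N\varrho+t\,\E\Big[\delta^2\!\int_0^1(1-r)\,\tilde u'\big(w+r\delta/\sqrt N\big)\,dr\Big],
\end{equation}
where $\varrho=\E[\ell+\mu SQ]-\hat m_N(x)\phi(\mu)$. If $\mu\ge0$, then $\varrho\ge0$, because a tail request costs at least $\min\{1,\mu Q\}$.

Write $\tilde u$ for $\tilde u(w)$ and put $\Sigma=\cE+\xi^2+\tilde u^2$. The rest of this subsection concerns any set of states on which $\Sigma=o(N)$ uniformly. All estimates are uniform over such a set and over decision rules. Expanding at $(x_N,\lambda_N)$,
\begin{equation}\label{first}
N\big(L_N(x,\mu)-p_N\big)=J(\xi,t\tilde u)+o(\Sigma).
\end{equation}

Let $S^*$ indicate a tail request with $\mu Q<1$. If $S=S^*$, then $\E\delta^2=\sigma^2+o(1)$. In general, $\varrho\ge\E[|1-\mu Q|;\ \text{tail},\,S\ne S^*]$, and $\Pr(|1-\mu Q|\le r)\le Kr$ for all $r>0$. Head requests have probability $O(1/N)$. So $\Pr(S\ne S^*)\le K\sqrt\varrho+O(1/N)$, and
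\begin{equation}\label{var}
|\E\delta^2-\sigma^2|\le o(1)+K\sqrt\varrho .
\end{equation}
Suppose that, for almost every real $h$,
\begin{equation}\label{hyp}
s\tilde u'(w+h)\ge\cE-J(\xi,\tilde u)-o(\Sigma)(1+Nh^2).
\end{equation}
By \eqref{var} and $\E\delta^4\le K$, the last term of \eqref{taylor} is then at least $t(\cE-J(\xi,\tilde u))-o(\Sigma)-K\Sigma\sqrt\varrho$. Moreover, $N\varrho-K\Sigma\sqrt\varrho\ge-K^2\Sigma^2/(4N)=-o(\Sigma)$. Adding \eqref{first} and computing $J(\xi,t\tilde u)-tJ(\xi,\tilde u)$ gives
\begin{equation}\label{step}
\Lambda\ge t\cE+\frac{1-t}2\big(a\xi^2+ct\tilde u^2\big)-o(\Sigma).
\end{equation}
If $\varrho=0$ and \eqref{hyp} is an equality up to an error of the stated size, the same computation makes \eqref{step} an equality up to $o(\Sigma)$.

\subsection{Lower Bound in (a)}
Fix $\epsilon\in(0,1/2)$ and take $t=1-\epsilon$ and $\tilde u=\bar u$. Put $\epsilon_N=(R/\sqrt N)^{1/3}\to0$. Then $|\mu-\lambda_N|\le\theta\epsilon_N^3$ everywhere. So $F$ is decreasing, and overflow can only increase it.

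If $|x-x_N|>\epsilon_N$, drop the last two terms of \eqref{taylor}, which are nonnegative. By \eqref{grow}, $\Lambda\ge N(\eta\epsilon_N^2-K\epsilon_N^3)\ge\cE$.

Otherwise $\Sigma=o(N)$, and we check \eqref{hyp}. The function $G(\cdot,u(R))$ is nondecreasing on $[R,\infty)$, and $G(R,u(R))=\cE-su'(R)\ge\cE-s\theta$. By symmetry, for almost every $w_1$,
\[
s\bar u'(w_1)\ge\cE-G(w_1,\bar u(w_1))-s\theta\,\mathbf 1\{|w_1|>R\}.
\]
Take $w_1=w+h$. The point $\xi+h$ is feasible in the minimum that defines $G(w_1,\cdot)$, and the indicator is at most $(\xi+h)^2/\log^4N$. Since $\bar u$ is $\theta$-Lipschitz,
\[
|J(\xi+h,\bar u(w+h))-J(\xi,\bar u(w))|\le K\big(|h|\sqrt\Sigma+h^2\big).
\]
As $N\Sigma\to\infty$, these bounds give \eqref{hyp}. In \eqref{step}, the middle term absorbs the error $o(\xi^2+\tilde u^2)$.

Hence $\Lambda\ge(1-2\epsilon)\cE$ in all states and for all rules. Summing over slots, with $F$ bounded on $[0,N+B]$, gives $p^*(N,B)\ge p_N+(1-2\epsilon)\cE/N$.

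\subsection{Upper Bound in (a)}
Take $t=1+\epsilon$, $\tilde u=u$ and $\kappa=\frac12K_0\log N\le B/2$. The function $T_0(W)=\sqrt N(w-X(w))$ is $1$-Lipschitz with values in $[-B/2,B/2]$. Define the target battery level
\[
T(W)=\frac B2+\Big(1-\frac{2\kappa}B\Big)\frac1{2\kappa}\int_{-\kappa}^{\kappa}T_0(W+r)\,dr .
\]
Then $\kappa\le T\le B-\kappa$ and $|T-B/2-T_0|\le2\kappa$. Also $|T'|\le1$, and $T'$ is $(1/\kappa)$-Lipschitz. Put $Y=E-T(W)$.

\emph{The policy.} A \emph{run} lasts $n=N^4$ slots and starts from $C=\lceil Nx_N\rceil$ and $E=B/2$, where $|Y|\le1$. During a run the SBS pushes on every head request, pushes in an idle slot exactly when $Y>0$, and unicasts a tail request exactly when $\mu Q<1$. The run \emph{fails} when the state, computed without overflow, leaves the set
\[
|Y|\le\kappa-1,\qquad |w|\le R .
\]
After a failure the SBS sleeps until the run ends. Before failure, $1\le E\le B-1$, so all actions are feasible. Each run is preceded by a reset, described below.

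\emph{Cost of a run.} Before failure we have $\Sigma=o(N)$, $\varrho=0$ and $|\xi-X(w)|\le3\kappa/\sqrt N$. Now
\[
su'(w+h)=\cE-J(X(w+h),u(w+h)),
\]
where $X$ and $u$ are uniformly Lipschitz, and $\kappa^2/N=o(\cE)$ by \eqref{range}. So \eqref{hyp} is an equality up to its error term. The equality form of \eqref{step} gives $\Lambda\le(1+2\epsilon)\cE$.

Sum this bound up to the time $\tau$ at which the run fails or ends. We have $F(W_0)\le K$ and $-F(W_\tau)\le\lambda_N(N+B+\max_{k<n}A_k)$, and the latter has mean $O(N)$. The mean number of requests blocked in a run is therefore at most
\begin{equation}\label{run}
n\big[p_N+(1+2\epsilon)\cE/N+\Pr(\text{failure})\big]+O(N).
\end{equation}

\emph{Probability of failure.} We use a form of Hajek's bound \cite{hajek}. Let $Z_k$ be adapted, with $Z_0\le z$ and $|Z_{k+1}-Z_k|\le K(1+A_k)$. Suppose its drift is at most $-\gamma\in[-1,0)$ whenever $Z_k>z$ and $k<\tau$. Then
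\begin{equation}\label{haj}
\Pr\Big(\max_{k\le\tau}Z_k\ge z+r\Big)\le Kn\exp(-\eta\gamma r).
\end{equation}
Indeed, for small $\eta$, a second-order expansion shows that $\exp(\eta\gamma(Z_k-z))$ has nonpositive drift when $Z_k>z$. Its drift is at most $K$ otherwise. Optional stopping and Markov's inequality give \eqref{haj}.

Before failure,
\[
\E\delta=-\partial_\mu L_N(x,\mu)=-\frac{b\xi+ctu+o(|\xi|+|u|)}{\sqrt N}.
\]
If $w>\beta/2+1$, then $\xi>1$ and $u\ge0$, so $\E\delta\le-b/(2\sqrt N)$. The case $w<-\beta/2-1$ is symmetric. By \eqref{haj} applied to $\pm\sqrt Nw$, the probability of failing through $|w|>R$ is at most $Kn\exp(-\eta\log^2N)$.

The increment of $Y$ is $\delta-[T(W+\delta)-T(W)]+D-P$. Since $\E\delta=o(1)$ and $\kappa\to\infty$, its mean is $q_C-\E P+o(1)$. This tends to $q_*>0$ when $Y\le0$, and to $q_*-(1-m(x_*))$ when $Y>0$. The latter is negative, because $1-m(x_*)\ge x_*^{1-v}>q_*$. By \eqref{haj} applied to $\pm Y$, the probability of failing through $|Y|>\kappa-1$ is at most $Kn\exp(-\eta\kappa)$. These constants do not depend on $K_0$ or $\epsilon$. A large $K_0$ thus gives $\Pr(\text{failure})=O(N^{-3})$.

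\emph{Reset.} Fix $x_1$ with $x_*<x_1<\bar A/p_c$, and note that $\bar A<p_c\le1$. First, push whenever $E\ge1$ and sleep otherwise, until $C\ge Nx_1$. Let $\zeta(E)=E-E^2/(2B)$ for $E\le B$, and $\zeta(E)=B/2$ beyond. The drift of $C+\zeta(E)$ is
\[
\begin{cases}1-q_C+\zeta'(E)(\bar A-1)+O(1/B),&E\ge1,\\ \bar A-q_C+O(1/B),&E<1.\end{cases}
\]
Both are at least $\bar A-p_cx_1-O(1/B)$, so this stage has mean length $O(N)$.

Next, sleep until $C=\lceil Nx_N\rceil$. This takes at least $\eta N$ slots, and $O(N)$ on average. As $B=o(N)$, the battery then holds at least $B/2$, except with probability $\exp(-\eta N)$. In the exceptional case we count the next run as failed. Otherwise the SBS ignores the energy above $B/2$. This is allowed because the battery update is monotone in $E$.

Every cycle of reset and run has at least $n$ slots and obeys the bound \eqref{run}. Hence $p^*(N,B)\le p_N+(1+2\epsilon)\cE/N+O(N^{-3})$. Letting $\epsilon\to0$ proves (a).

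\subsection{Proof of (b)}
Let $O_k$ be the overflow in slot $k$, and put
\[
\varrho_k=\ell_k+\lambda_NS_kQ_k-\mathbf 1\{\text{tail}\}\min\{1,\lambda_NQ_k\}\ge0 .
\]
By \eqref{grow}, every policy satisfies
\begin{equation}\label{small}
\E[\ell_k-\lambda_N(W_{k+1}-W_k)]-p_N\ge\E\big[\eta(C_k/N-x_N)^2+\varrho_k+\lambda_NO_k\big].
\end{equation}
Fix $\epsilon>0$ with $\Pr(A\ge2\epsilon)>0$ and $\lambda_N\epsilon\le1/2$. Divide time into blocks of $j=\lceil B/\epsilon\rceil+1$ slots.

A block that starts with $C/N>(1+x_*)/2$ contributes at least a positive constant to the right side of \eqref{small}. In any other block, with probability at least $\eta^j$, every slot has a tail request with $Q\le\epsilon$ and an arrival $A\ge2\epsilon$. On this event, either some request is not unicast and its $\varrho_k$ is at least $1/2$, or the total overflow is at least $j\epsilon-B\ge\epsilon$.

Summing \eqref{small} gives $p^*(N,B)\ge p_N+\eta^{j+1}/j$ for a suitable $\eta\in(0,1)$. If $B\le K_1\log N$ with $K_1$ small, the last term is at least $2N^{-1/2}$. Together with \eqref{pn}, this proves (b).

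\end{document}
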